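# Beyond Pass/Fail: Sharp Limits on Aligning Equity and Accuracy in Test Score Reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the retesting game of Kannan, Niu, Roth and Vohra. A college wants to admit High types, who are a minority, and reject Low types. A fraction $\phi$ of students can take an exam once. The rest can take it up to $k$ times, with independent results. For a pass/fail exam, requiring all scores is known to have an equilibrium that is both equitable and more accurate than best-score reporting. We determine how far from pass/fail the exam can be before this ceases to hold.

Call an exam *aligned* if, for every minority share of High types, some outcome with equal false negative rates is at least as accurate as best-score reporting. For $k=2$, every $\phi$ and every exam accuracy $\alpha$, we construct an aligned exam that is best for the college at all such shares simultaneously. It follows that the top score of an aligned exam has likelihood ratio below $(\alpha/(1-\alpha))^2$, the weight of two passes. For every $k$, we give in closed form the best such bound that is uniform in $\phi$.

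With normal scores of equal variance, best-score reporting beats every equitable outcome, at every noise level and every minority share, if and only if $\phi(k-1)\le1$. On any exam its payoff is at most $\phi+(1-\phi)k$ times the best equitable payoff, and every exam with finite but unbounded likelihood ratios approaches this factor. Finally, we give a three-score exam, with conclusive extreme scores, on which best-score reporting is nearly optimal and nearly equitable, while every sequential equilibrium of all-score reporting has a false negative gap close to one.

## 1 Introduction

Applicants who can afford to retake a standardized test gain from a policy that counts only their best score, and retaking is more common among the well-off [VC03, GGS20]. A college that considers abandoning such a policy will want to know what doing so costs in the quality of its decisions.

Kannan, Niu, Roth and Vohra [KNRV21] give an encouraging answer. In their model, a college that requires all scores has an equilibrium in which only the first score matters. Retakes then confer no advantage, and the college makes fewer mistakes than under best-score reporting.

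Their exam has two possible scores, while the exams that colleges use have dozens. In this paper we ask how much more an exam can reveal before equity and accuracy come into conflict, and how large the conflict can then be.

### 1.1 Our Model and Results

We keep the model of [KNRV21] and change only the exam. A student is of type High ($H$) with probability $p\le1/2$ and of type Low ($L$) otherwise, and knows her type. Independently of type, she is in Category 1 with probability $\phi\in(0,1)$ and can test once. Otherwise she is in Category 2 and can test adaptively, at no cost, up to $k\ge2$ times. We write $(2,H)$ for a High type in Category 2, and so on.

Students maximize their probability of admission. The College observes neither type nor category. It earns $1$ for admitting a High type and $-1$ for admitting a Low type, so a higher payoff is the same as a lower probability of error. Under "Report Max" a student submits one score of her choice. Under "Report All" she submits her whole sequence of scores. Equilibrium means Nash equilibrium, with mixing allowed, unless we say otherwise.

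A *test* is a pair of distributions $P_H,P_L$ on real scores. Attempts are independent given the type. Scores are labeled so that the likelihood ratio $\Lambda=dP_H/dP_L\in[0,\infty]$ is nondecreasing. We use two summaries of a test:

1. Its *accuracy* $\alpha$ is defined by $2\alpha-1=\max_S\,[P_H(S)-P_L(S)]$. We assume $1/2<\alpha<1$.
2. Its *top likelihood ratio* $\ell$ is the essential supremum of $\Lambda$ under $P_H$.

In the pass/fail test of [KNRV21], High types pass and Low types fail with probability $\alpha$. That test has accuracy $\alpha$ and $\ell=\alpha/(1-\alpha)$.

An outcome is *equitable* if the two categories have the same false negative rate. Under Report Max we study the equilibria in which $(2,H)$ students use all their attempts and report the best. We show that these exist and share one payoff. We also show that no equitable outcome of any reporting policy beats the first-score equilibrium of Report All. We call a test *aligned* if the first-score payoff is at least the Report Max payoff for every $p<1/2$. In these terms, [KNRV21] show that the pass/fail test is aligned.

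Alignment is easy to lose. Take an exam made of two independent pass/fail questions, each with $\alpha=0.8$. For $1/7<p<1/2$, a College that sees one sitting admits the students who pass both. A second chance adds $23.04\%$ of the $(2,H)$ students and only $3.84\%$ of the $(2,L)$ students, and the College gains. Our results locate the boundary.

- **The best aligned test (Theorem 3).** For $k=2$ and each $\alpha,\phi$, one explicit aligned test gives the College at least as much as every other aligned test of accuracy $\alpha$, for all $p\le1/2$. Its top likelihood ratio is the largest possible, and is below $(\alpha/(1-\alpha))^2$.
- **Any number of attempts (Theorem 4).** Every aligned test has $\ell<\infty$ and
$$(2\alpha-1)^{k-1}>\frac{(\ell^{1/k}-1)^k}{\ell-1}.$$
Every feasible pair $(\alpha,\ell)$ satisfying this is attained by an aligned test when $\phi$ is close enough to $1$.
- **The cost of equity (Theorem 5).** Report Max earns at most $m=\phi+(1-\phi)k$ times the best equitable payoff. Every test with finite but unbounded likelihood ratios approaches this factor along a sequence $p\to0$.
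- **Normal scores (Theorem 6).** For normal scores of equal variance, Report Max strictly beats every equitable outcome at all noise levels and all $p\le1/2$ if and only if $\phi(k-1)\le1$. So for $k=2$ the ranking of [KNRV21] is reversed throughout their baseline parameter range.
- **All equilibria (Theorem 7).** For a three-score test with conclusive extreme scores and a suitable $p$, Report Max is nearly optimal and nearly equitable. Every equilibrium of Report All either earns only about a $1/m$ fraction of its payoff or has a false negative gap close to $1$. Sequential equilibria are all of the second kind.

### 1.2 Related Work

Besides [KNRV21], the closest work is that of Di Tillio, Ottaviani and Sørensen [DOS21]. They compare the best of a known number of draws with a random draw. Selection helps the evaluator when the reverse hazard rate is log-supermodular, as with normal noise, and hurts when it is log-submodular. That a maximum can be more informative than a single score is thus their observation, and their theorem covers the endpoint $\phi=0$ of our normal comparison. They also discuss uncertainty about selection.

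Here the College faces a mixture of students with one draw and students with $k$. Theorems 3–5 need no shape condition on the test, and Theorem 6 finds exactly how large $\phi$ can be with normal noise. We know of no earlier version of these thresholds. The comparison of quantile shifts in Theorem 6 follows Lehmann [Leh88] and [DOS21].

Lauermann and Wolinsky [LW25] study the informativeness of the best draw when the sender chooses a costly sample size. Herresthal [Her22] shows that a decision maker can prefer hidden to observable testing by an advisor who does not know the state. Ling, Sen and Ziani [LSZ26] compare section-wise superscoring with the best single sitting when students choose effort.

Theorem 1 is in the spirit of Glazer and Rubinstein's result that optimal persuasion rules need no commitment [GR06]. The odds function in Theorem 4 comes from the solution of a pure birth process [Har63]. For $k=2$ it reflects the fact that geometric maxima preserve odds ratios [MO97].

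## 2 Reporting the Max Score

We write $\bar x=1-x$ and $c=\bar p/p\ge1$, and we divide all payoffs by $p$. Admitting a fraction $a$ of High types and a fraction $b$ of Low types then pays $a-cb$.

A *cutoff* is a set $T=(t,\infty)$ or $[t,\infty)$, with $t\in[-\infty,\infty]$. Its *point* is $(b,a)=(P_L(T),P_H(T))$, and $a\ge b$ because $\Lambda$ is nondecreasing. Define
$$v(x)=(1-x)-(1-x)^k,\qquad \psi(x)=x+\bar\phi\,v(x).$$
If one attempt clears a cutoff with probability $x$, retakes add $v(x)$ for a Category 2 student, and the rate over both categories is $\psi(x)$. Both functions are strictly concave. Moreover, $\psi$ is an increasing bijection of $[0,1]$ with $\psi'(0)=m$. We apply $\psi$ to points coordinatewise. Let
$$M(c)=\sup\{\psi(a)-c\,\psi(b):(b,a)\text{ is a cutoff point}\}.$$

The likelihood ratio of the best score need not be monotone when the categories are pooled. So we must check that the College can obtain $M(c)$ without commitment.

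**Theorem 1.** *Report Max has an equilibrium in which $(2,H)$ students report the best of $k$ scores and the College uses a cutoff attaining $M(c)$. Every equilibrium in which $(2,H)$ students behave this way has payoff $M(c)$.*

*Proof.* Fix this behavior, and let $\nu$ be the distribution of a High type's report. Then $\nu(T)=\psi(P_H(T))$ for every cutoff $T$. Since $\psi$ is concave, $d\nu/dP_H$ is nondecreasing, and hence so is the likelihood ratio of $\nu$ to $P_L$.

What remains is a zero-sum game between the College and the $(2,L)$ students. The College picks admission probabilities $u:\mathbb R\to[0,1]$. We may draw a $(2,L)$ student's scores $X=(X_1,\dots,X_k)$ in advance and let her report $X_i$ with probability $\sigma_i(X)$. The payoff is
$$\pi(u,\sigma)=\int u\,d\nu-c\,\phi\int u\,dP_L-c\,\bar\phi\;\mathbb E_L\sum_i\sigma_i(X)u(X_i).$$
The strategy sets are convex and weakly compact in $L^2(P_H+P_L)$ and $L^2(P_L^k;\mathbb R^k)$. A function on a product of compact convex sets that is affine and continuous in each argument has a saddle point [Sio58]. Let $(u^*,\sigma^*)$ be a saddle point of $\pi$, with value $V$.

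Against $u$, a $(2,L)$ student does best by reporting a score that maximizes $u$. Therefore
$$\min_\sigma\pi(u,\sigma)=\int_0^1F(\{u>t\})\,dt,\qquad F(S)=\nu(S)-c\,\psi(P_L(S)).$$
Taking $u$ to be the indicator of a cutoff gives $M(c)\le V$. Taking $u=u^*$ gives a set $S$ with $F(S)\ge V$.

Put $\lambda=c\,\psi'(P_L(S))$. By the monotone likelihood ratio, some cutoff $T$ maximizes $\nu(\cdot)-\lambda P_L(\cdot)$ over all sets. Concavity of $\psi$ gives
$$F(T)-F(S)\ge\nu(T)-\nu(S)-\lambda\,[P_L(T)-P_L(S)]\ge0.$$
So $F(T)=M(c)=V$, and $(\mathbf 1_T,\sigma^*)$ is a saddle point. Reporting the best of $k$ scores is optimal against a cutoff, so this is an equilibrium.

Conversely, any equilibrium with the stated behavior of $(2,H)$ students is a saddle point of $\pi$, and so has payoff $V$. ∎

## 3 Reporting All Scores

A College that sees one score from each student obtains
$$U(c)=\max_S\,[P_H(S)-cP_L(S)]=\mathbb E_H\,(1-c/\Lambda)^+ .$$
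The maximum is attained by the cutoff $S_c=\{\Lambda>c\}$. The function $U$ is convex and nonincreasing, with right derivative $-P_L(S_c)$. Also $U(1)=2\alpha-1$, and $U(c)=0$ exactly when $c\ge\ell$.

A *reporting policy* specifies which reports, possibly random, a student may send after each sequence of scores. These options do not depend on her type or category.

**Theorem 2.** *Report All has an equitable equilibrium with payoff $U(c)$. Under any reporting policy and any admission rule, if students best respond and the outcome is equitable, then the payoff is at most $U(c)$.*

*Proof.* Let every student test once, and let the College admit exactly the records that consist of one score in $S_c$. Nobody gains by deviating. This is the *first-score equilibrium*.

For the bound, a Category 1 student with score $s$ is admitted with some probability $g(s)$ that does not depend on her type. By equity, High types are admitted at rate $\int g\,dP_H$. A $(2,L)$ student can test once, so Low types are admitted at rate at least $\int g\,dP_L$. The payoff is at most $\int g\,dP_H-c\int g\,dP_L\le U(c)$. ∎

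Both $M$ and $U$ are continuous, so **a test is aligned if and only if $M(c)\le U(c)$ for all $c\ge1$.** If it is not aligned, there is a $p<1/2$ at which Report Max is strictly more accurate than every equitable outcome of every policy.

We will use two facts repeatedly.

**Lemma 3.1.**

1. *If a test is aligned, $c\ge1$, and the cutoff point $(b,a)$ attains $U(c)$, then $v(a)\le c\,v(b)$.*
2. *Consider a segment in $[0,1]^2$ of slope $c>0$ whose interior lies above the diagonal. Along it, $v(a)-c\,v(b)$ strictly decreases from left to right.*

*Proof.* The first claim follows from $M(c)\ge U(c)+\bar\phi\,[v(a)-c\,v(b)]$. For the second, the derivative with respect to $b$ is $c\,[v'(a)-v'(b)]$, which is negative when $a>b$. ∎

## 4 Comparisons

In this section $k=2$, so $v(x)=x(1-x)$. We build a test by starting from the pass/fail test and repeatedly undoing the effect of retakes. Let
$$Q_0=(\bar\alpha,\alpha),\qquad Q_{j+1}=\psi^{-1}(Q_j),\qquad Q_j=(b_j,a_j).$$
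Then $0<b_j<a_j$, and both sequences decrease to $0$. The *ladder test* has scores $0,1,2,\dots$, with
$$P_H(\text{score}>j)=a_j,\qquad P_L(\text{score}>j)=b_j .$$
It keeps the failing grade of the pass/fail test and splits the passing grade into levels. Write $U^*$ and $M^*$ for its payoffs.

**Theorem 3.** *Let $k=2$, $\phi\in(0,1)$ and $\alpha\in(1/2,1)$.*

1. *The ladder test has accuracy $\alpha$ and is aligned, with $M^*(c)=U^*(c)$ for all $c\ge1$. Its top likelihood ratio is*
$$\ell^*(\alpha,\phi)=\lim_{j\to\infty}\frac{a_j}{b_j}<\Big(\frac{\alpha}{\bar\alpha}\Big)^2 .$$
2. *Every aligned test of accuracy at most $\alpha$ has $U(c)\le U^*(c)$ for all $c\ge1$, and has $\ell\le\ell^*(\alpha,\phi)$.*

*Proof.* Let $c_j=v(a_j)/v(b_j)$, so that $c_0=1$. Since $\psi(Q_j)-Q_j=\bar\phi\,(v(b_j),v(a_j))$, the segment from $Q_j$ to $\psi(Q_j)$ has slope $c_j$. Lemma 3.1(2), applied to the segment from $Q_{j+1}$ to $Q_j$, gives $c_j<c_{j+1}$.

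Score $0$ has likelihood ratio $\bar\alpha/\alpha<1$, and score $j\ge1$ has likelihood ratio $c_j>1$. So the ratios increase, the accuracy is $\alpha$, and the top ratio is $\lim c_j=\lim a_j/b_j$.

The cutoff points are $(0,0)$, $(1,1)$ and the $Q_j$. The map $\psi$ fixes the first two and sends $Q_{j+1}$ to $Q_j$. It sends $Q_0$ to $Q_0+\bar\phi\alpha\bar\alpha\,(1,1)$, which pays no more than $Q_0$ when $c\ge1$. Hence $M^*=U^*$ on $[1,\infty)$.

For the odds $O(x)=x/(1-x)$ we have
$$\frac{O(\psi(x))}{O(x)}=1+\frac{\bar\phi}{1-\bar\phi x},$$
which strictly increases in $x$. So $O(a_j)/O(b_j)$ strictly decreases in $j$. It starts at $(\alpha/\bar\alpha)^2$ and tends to $\ell^*$. This proves part 1.

Now fix an aligned test of accuracy at most $\alpha$. Define
$$h_j(b,a)=(a-a_j)-c_j(b-b_j).$$
The line $h_j=0$ passes through $Q_j$ and $\psi(Q_j)$. We prove by induction that $h_j\le0$ at every cutoff point of the test. Equivalently,
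$$U(c_j)\le a_j-c_jb_j.\tag{1}$$
For $j=0$ this is the assumption on accuracy. Suppose it holds for $j$. By alignment at $c_j$, every cutoff point $Q$ satisfies both
$$h_j(Q)\le0\quad\text{and}\quad h_j(\psi(Q))\le0.\tag{2}$$
Let the cutoff point $Q=(b,a)$ attain $U(c_{j+1})$, and suppose that $h_{j+1}(Q)>0$. We reach a contradiction in each of four cases.

**Case 1: $b\ge b_j$.** Both lines pass through $Q_j$, so
$$h_j(Q)=h_{j+1}(Q)+(c_{j+1}-c_j)(b-b_j)>0.$$
This contradicts (2).

**Case 2: $b_{j+1}\le b<b_j$.** Then $Q$ lies strictly above a point $R=(1-t)Q_{j+1}+tQ_j$ with $t\in[0,1)$. Put $d=b_j-b_{j+1}$. Since $\psi$ is quadratic with leading coefficient $-\bar\phi$,
$$\psi(R)=(1-t)Q_j+t\,\psi(Q_j)+\bar\phi\,t(1-t)\,d^2\,(1,\,c_{j+1}^2).$$
Because $\psi$ is increasing,
$$h_j(\psi(Q))>h_j(\psi(R))=\bar\phi\,t(1-t)\,d^2\,(c_{j+1}^2-c_j)\ge0.$$
This contradicts (2).

**Case 3: $b<b_{j+1}$ and $a\ge a_{j+1}$.** Then $\psi(b)<b_j$ and $\psi(a)\ge a_j$. So $h_j(\psi(Q))>0$, again contradicting (2).

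**Case 4: $b<b_{j+1}$ and $a<a_{j+1}$.** Let $(b',a)$ be the point at height $a$ on the line $h_{j+1}=0$. Then $b<b'<b_{j+1}<1/2$. Since $1<c_{j+1}<a_{j+1}/b_{j+1}$, this line has a positive intercept and lies above the diagonal at nonnegative abscissas. The function in Lemma 3.1(2) vanishes at $Q_{j+1}$, so
$$v(a)>c_{j+1}v(b')>c_{j+1}v(b).$$
This contradicts Lemma 3.1(1).

So (1) holds for all $j$. On $[c_j,c_{j+1}]$ we have $U^*(c)=a_j-cb_j$. The convex function $U$ is at most this linear function at both endpoints, and hence on the whole interval. Finally, $U(\ell^*)\le U(c_j)\le a_j\to0$. Thus $U$ vanishes on $[\ell^*,\infty)$, and $\ell\le\ell^*$. ∎

**Remark:** For $\alpha=0.8$, one pass has likelihood ratio $4$ and two passes have $16$. If half the students can retake, then $\ell^*\approx9.6$. A test of this accuracy with any score more convincing than that is not aligned, however rare the score is. The value of $p$ at which Report Max wins need not be one at which that score is marginal.

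## 5 The General Case: More Attempts, Stronger Scores

We now allow any $k\ge2$. We first bound the aligned tests, and then measure what is lost outside that class.

### 5.1 Which Tests Can Be Aligned

Let $\tau=2\alpha-1$. Every test has $\tau=U(1)\le1-1/\ell$. For $1<r<\infty$ define
$$\Theta_k(r)=\left(\frac{(r^{1/k}-1)^k}{r-1}\right)^{1/(k-1)} .$$

**Theorem 4.** *Let $k\ge2$.*

1. *If a test is aligned for some $\phi\in(0,1)$, then $\ell<\infty$ and $\Theta_k(\ell)<\tau$.*
2. *Let $1<\ell<\infty$ and $\Theta_k(\ell)<\tau\le1-1/\ell$. For every $\phi<1$ close enough to $1$, there is an aligned test with finitely many scores and these values of $\tau$ and $\ell$.*

*Proof.* Put $n=k-1$ and $O(x)=(1-x)^{-n}-1$. This function is convex, with $O(0)=0$ and $O'/O=n/v$. For $r>1$, define a curve $g_r$ on $[0,1)$ by $O(g_r(b))=r\,O(b)$. Writing $y=O(b)$, we have
$$1-b=(1+y)^{-1/n},\qquad 1-g_r(b)=(1+ry)^{-1/n},$$
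$$g_r'(b)=\frac{v(g_r(b))}{v(b)}=r\Big(\frac{1+y}{1+ry}\Big)^{k/n}.$$
So $g_r$ is strictly concave. Its slope equals $1$ where $1+y=(r-1)/(r-r^{n/k})$. Substituting gives
$$\max_b\,[g_r(b)-b]=(1+y)^{-1/n}(1-r^{-1/k})=\Theta_k(r).\tag{3}$$

**Part 1.** For $0<b<1-\tau$ let
$$\beta(b)=\min_{c\ge1}\,[U(c)+cb].$$
This function is concave, and $b<\beta(b)\le\tau+b<1$.

Fix $b$ and a minimizing $c$, and let $(b_c,a_c)$ be the point of $S_c$. The right derivative of the minimand at $c$ is $b-b_c$, so $b_c\le b$. The points $(b_c,a_c)$ and $(b,\beta(b))$ both lie on the line with slope $c$ and intercept $U(c)$. That line is above the diagonal at positive abscissas. The two parts of Lemma 3.1 therefore give
$$v(\beta(b))\le c\,v(b),\quad\text{with equality only if }(b,\beta(b))=(b_c,a_c).\tag{4}$$

Wherever $\beta$ is differentiable, $c=\beta'(b)$. Hence the locally Lipschitz function $\rho(b)=O(\beta(b))/O(b)$ satisfies
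$$\frac{\rho'(b)}{\rho(b)}=n\Big(\frac{\beta'(b)}{v(\beta(b))}-\frac1{v(b)}\Big)\ge0$$
almost everywhere. So $\rho$ is nondecreasing.

For $1<r<\ell$ we have $U(r)>0$. Convexity of $O$ and the definition of $\beta$ give
$$\rho(b)\ge\beta(b)/b\ge\min\{r,\;U(r)/b\}.$$
Letting $b\to0$ and then $r\to\ell$ shows that $\rho\ge\ell$ everywhere. Thus $\ell<\infty$, and $g_\ell(b)\le\beta(b)\le\tau+b$ for $0<b<1-\tau$. For $b\ge1-\tau$ we have $g_\ell(b)-b<\tau$ trivially. By (3), $\Theta_k(\ell)\le\tau$.

Suppose equality holds, and let $b^*$ be the maximizer in (3) for $r=\ell$. Then $b^*<1-\tau$ and $\rho(b^*)=\ell$, so $\beta=g_\ell$ on $(0,b^*]$. Choose $b>0$ with $\psi(b)<b^*$, and put $a=\beta(b)$. Equality holds in (4), so $(b,a)$ is a cutoff point.

The image of $(b,a)$ under $\psi$ lies on the tangent to $g_\ell$ at $b$. Strict concavity gives $\psi(a)>\beta(\psi(b))$. Hence $\psi(a)-c\,\psi(b)>U(c)$ for some $c\ge1$, which contradicts alignment.

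**Part 2.** For $x\in(0,1/\ell]$ consider the forward iterates
$$R_j=(b_j,a_j)=(\psi^j(x),\,\psi^j(\ell x)),\qquad j\ge0 .$$
They converge to $(1,1)$. The step from $R_j$ to $R_{j+1}$ has slope $s_j=v(a_j)/v(b_j)$. If $x<1/\ell$, Lemma 3.1(2) gives $\ell>s_0>s_1>\cdots$. If $x=1/\ell$, all the $s_j$ are zero. Since $a_j-b_j\to0$, there is a first index $J$ with $s_J\le1$.

Take the test whose cutoff points are $(0,0),R_0,\dots,R_J,(1,1)$. From the top score down, its likelihood ratios are $\ell,s_0,\dots,s_{J-1}$, which all exceed $1$, and finally $(1-a_J)/(1-b_J)<1$. The map $\psi$ sends each $R_j$ to the next, and $R_{J+1}$ pays no more than $R_J$ when $c\ge1$. So the test is aligned. Its top ratio is $\ell$, and its value of $\tau$ is
$$D(x)=a_J-b_J=\max_{j\ge0}\,(a_j-b_j).$$
The function $D$ is continuous, because $a_j-b_j\to0$ locally uniformly in $x$. Also $D(1/\ell)=1-1/\ell\ge\tau$. By the intermediate value theorem, it suffices to find one $x$ with $D(x)<\tau$.

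Fix $x$ so small that $r=O(\ell x)/O(x)$ has $\Theta_k(r)<\tau$. The $R_j$ are the Euler iterates, with step $\bar\phi$, of the system $\dot b=v(b)$, $\dot a=v(a)$. Along the exact solution, $O(a)$ and $O(b)$ both grow as $e^{nt}$. So that solution stays on $g_r$, where $a-b\le\Theta_k(r)<\tau$, and it has $b(t_0)>1-\tau$ at some time $t_0$.

As $\bar\phi\to0$, the Euler iterates converge uniformly to the solution on $[0,t_0+1]$, since $v$ is Lipschitz. For all small $\bar\phi$ we therefore have $a_j-b_j<\tau$ up to index $\lceil t_0/\bar\phi\rceil$, and $b_j>1-\tau$ from that index on. Hence $D(x)<\tau$. ∎

**Remark:** For $k=2$ we have $\Theta_2(\ell)=(\sqrt\ell-1)/(\sqrt\ell+1)$, and the condition reads $\ell<(\alpha/\bar\alpha)^2$. So $\ell^*(\alpha,\phi)\to(\alpha/\bar\alpha)^2$ as $\phi\to1$. The two-pass bound in Theorem 3 cannot be lowered uniformly in $\phi$.

### 5.2 The Cost of Equity

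Theorem 4 shows that no test with $\ell=\infty$ is aligned. We next show that, unless it has a score that only High types can obtain, every such test is a worst case.

**Theorem 5.** *For every test and every $c\ge1$, $M(c)\le m\,U(c)$. If $\ell=\infty$ and $P_H(\Lambda=\infty)=0$, then*
$$\limsup_{c\to\infty}\frac{M(c)}{U(c)}=m .$$

*Proof.* The ratio $\psi(x)/x$ decreases from its limiting value $m$ at $x=0$. A cutoff point has $a\ge b$, so
$$\psi(a)-c\,\psi(b)\le\frac{\psi(b)}{b}\,(a-cb)\le m\,U(c).$$

Under the additional hypotheses, $a(c)=P_H(\Lambda>c)$ is positive and tends to $0$. Using the cutoff $S_c$ and the bounds $mx-k^2x^2\le\psi(x)\le mx$, we get
$$M(c)\ge m\,U(c)-k^2a(c)^2 .$$
It remains to show that $\liminf_{c\to\infty}a(c)^2/U(c)=0$.

Suppose not. Then there are $C$ and $c_0$ such that $U(c)\le Ca(c)^2$ and $4Ca(c)\le1$ for all $c\ge c_0$. For $0<\varepsilon\le1$,
$$U(c)=\mathbb E_H(1-c/\Lambda)^+\ge\tfrac{\varepsilon}{2}\,a\big((1+\varepsilon)c\big).$$
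Taking $\varepsilon=4Ca(c)$ gives $a((1+\varepsilon)c)\le a(c)/2$.

Define $c_{i+1}=(1+4Ca(c_i))\,c_i$. Then $a(c_i)\le2^{-i}a(c_0)$, so the $c_i$ increase to a finite limit. At that limit $a$ vanishes, contradicting $\ell=\infty$. ∎

### 5.3 Normal Scores

So far we have found some $p$ at which Report Max wins. With normal scores it can win at every $p\le1/2$. Let $\Phi$ be the standard normal distribution function. The College's probability of error is $p(1-M(c))$ under Report Max, and $p(1-U(c))$ in the best equitable outcome.

**Theorem 6.** *Let $P_L=N(0,1)$ and $P_H=N(\mu,1)$. We have $M(c)>U(c)$ for all $\mu>0$ and all $c\ge1$ if and only if $\phi(k-1)\le1$. For any fixed $\phi$, $k$ and $c$,*
$$\lim_{\mu\to\infty}\frac{1-M(c)}{1-U(c)}=\sqrt{\phi m}.$$

If one attempt fails with probability $z$, the overall rejection rate is $G(z)=\phi z+\bar\phi z^k$. Retakes thus divide the odds of rejection by
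$$K(z)=\frac{z\,(1-G(z))}{(1-z)\,G(z)} .$$
For $k\ge3$ this factor is not monotone. The following weaker property suffices.

**Lemma 5.1.** *Suppose that $k=2$, or that $k\ge3$ and $\phi=1/(k-1)$. If $0<x<y<1$ and $G(x)+G(y)\ge1$, then $K(x)>K(y)$.*

*Proof.* For $k=2$, $K(z)=1+\bar\phi/(\phi+\bar\phi z)$ is strictly decreasing. Otherwise put $n=k-1\ge2$. Then $K=1+(n-1)N$, where
$$N(z)=\frac{1+z+\dots+z^{n-1}}{1+(n-1)z^n}=\frac{z+\dots+z^n}{n\,G(z)} .$$
For $n=2$, the difference $N(x)-N(y)$ has the sign of $(y-x)(x+y+xy-1)$. This is positive, since $x+y\ge G(x)+G(y)\ge1$.

Let $n\ge3$ and $\varepsilon=1-G(y)$. Then $0<\varepsilon<1/2$ and $\varepsilon\le G(x)\le x$. The mean exponent in $G$ is $m=n$, so Jensen's inequality gives $G(y)\ge y^n$. By concavity in $j$, for $1\le j\le n$ we have $1-y^j\ge\frac jn(1-y^n)\ge\frac jn\varepsilon$. Summing over $j$,
$$N(y)\le\frac{1-\frac{n+1}{2n}\varepsilon}{1-\varepsilon}<1+\frac{n-1}{n}\,\varepsilon .$$
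On the other hand, $\varepsilon^2+\dots+\varepsilon^{n-1}\ge2(n-2)\varepsilon^n\ge(n-1)\varepsilon^n$, and $(n-1)^2\le2^n$. Hence
$$N(\varepsilon)\ge1+\frac{\varepsilon}{1+(n-1)2^{-n}}\ge1+\frac{n-1}{n}\,\varepsilon>N(y).$$

Now consider the polynomial
$$q(z)=1+z+\dots+z^{n-1}-N(y)\,\big(1+(n-1)z^n\big).$$
Since $N(y)>1$, its coefficients change sign twice. By Descartes' rule it has at most two positive roots. One lies in $(0,\varepsilon)$, because $q(0)<0<q(\varepsilon)$, and the other is $y$. So $q>0$ on $[\varepsilon,y)$, which contains $x$. Thus $N(x)>N(y)$. ∎

*Proof of Theorem 6.* Let $w=\Phi'/(\Phi(1-\Phi))$ be the derivative of the log odds of $\Phi$. We use the classical fact that $w$ is even and nondecreasing on $[0,\infty)$ (cf. [vZ64]). To verify it, write $\Phi(s)\Phi(-s)$ as a double integral and complete the square:
$$\frac1{w(s)}=\int_0^\infty\!\!\int_0^\infty\Phi'(s+y-x)\,e^{-xy}\,dx\,dy=\int_{\mathbb R}\Phi'(s+z)\Big[\int_0^\infty e^{-x(x+|z|)}dx\Big]dz .$$
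The bracket decreases in $|z|$. So $1/w$ is a positive mixture of the functions $\Phi(s+r)-\Phi(s-r)$, each of which is even and decreasing in $|s|$.

**Sufficiency.** As a function of $\phi$, $M(c)$ is a supremum of affine functions, so it is convex. It equals $U(c)$ at $\phi=1$. Hence if $M(c)>U(c)$ at one value of $\phi$, the same holds at all smaller values. We may therefore assume that Lemma 5.1 applies.

The best single-test cutoff is $t=\mu/2+(\ln c)/\mu$. It rejects Low and High types with probabilities $\Phi(s_L)$ and $\Phi(s_H)$, where $s_L=t$ and $s_H=t-\mu$. Note that $s_H<s_L$ and $s_H+s_L\ge0$.

For $\theta\in\{H,L\}$ define $d_\theta>0$ by $G(\Phi(s_\theta+d_\theta))=\Phi(s_\theta)$. Taking log odds,
$$\int_0^{d_\theta}w(s_\theta+u)\,du=\ln K\big(\Phi(s_\theta+d_\theta)\big).$$
Since $\Phi(s_H)+\Phi(s_L)\ge1$, Lemma 5.1 shows that the right side is strictly larger for $H$ than for $L$. The integrand is no larger for $H$, since $|s_H+u|\le s_L+u$ for $u\ge0$. Therefore $d_H>d_L$.

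Under Report Max, the cutoff $t+d_L$ rejects Low types at the same rate $\Phi(s_L)$ as before. It rejects High types at rate $G(\Phi(s_H+d_L))<\Phi(s_H)$. So $M(c)>U(c)$.

**The limit, and necessity.** For fixed $A,B>0$ let
$$E(A,B)=\min_t\,[A\,\Phi(t-\mu)+B\,\Phi(-t)].$$
The minimizer is $t=\mu/2+\ln(B/A)/\mu$. For fixed $\lambda$, the normal tail estimate gives $\Phi(-\mu/2+\lambda/\mu)\sim e^{\lambda/2}\Phi(-\mu/2)$ as $\mu\to\infty$. Hence $E(A,B)\sim2\sqrt{AB}\,\Phi(-\mu/2)$.

We have $1-U(c)=E(1,c)$ and
$$1-M(c)=\min_t\,\big[G(\Phi(t-\mu))+c\,\psi(\Phi(-t))\big].$$
At the minimizer of this expression, and at that of $E(\phi,cm)$, both $\Phi(t-\mu)$ and $\Phi(-t)$ tend to $0$. As $z\to0$, $G(z)\sim\phi z$ and $\psi(z)\sim mz$. So $1-M(c)\sim E(\phi,cm)$, and the ratio tends to $\sqrt{\phi m}$.

Finally, $\phi m-1=\bar\phi\,[\phi(k-1)-1]$. If $\phi(k-1)>1$, the limit exceeds $1$, and $M(c)<U(c)$ for large $\mu$. ∎

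### 5.4 The Other Equilibria of Report All

Report All can have inequitable equilibria that are more accurate than the first-score equilibrium. One might hope that, on any test, at least one of its equilibria matches Report Max in both accuracy and equity. Three scores are enough to rule this out. The *gap* below is the false negative rate of Category 1 minus that of Category 2.

**Theorem 7.** *For every $k\ge2$, $\phi\in(0,1)$ and $\varepsilon>0$, there are a three-score test and a $p<1/2$ with the following properties.*

1. *The Report Max equilibrium constructed in Theorem 1 has no false positives and a gap in $(0,\varepsilon)$. Its payoff is at least $1-\varepsilon$ times that of a College that sees one score from each Category 1 student and $k$ scores from each Category 2 student.*
2. *Every equilibrium of Report All, pure or mixed, has either a gap above $1-\varepsilon$ or a payoff at most $(1+\varepsilon)M(c)/m$.*
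3. *Every sequential equilibrium of Report All has a gap above $1-\varepsilon$.*

*Proof.* Take a small $\delta>0$ and a $\gamma>1$, and set $c=\gamma^3$. The scores are $B<I<A$, where $I$ stands for inconclusive.

| | $B$ | $I$ | $A$ |
|---|---|---|---|
| $P_H$ | $0$ | $\bar\delta$ | $\delta$ |
| $P_L$ | $1-\bar\delta/\gamma^2$ | $\bar\delta/\gamma^2$ | $0$ |

At face value, one $I$ does not justify admission, but two do.

**Report Max.** The cutoff $\{A\}$ pays $\psi(\delta)>\delta$. The cutoff $\{I,A\}$ pays at most $1-\gamma\bar\delta<\delta$, and the two trivial cutoffs pay at most $0$. So the College uses $\{A\}$, admits no Low types, and has gap $v(\delta)\le(k-1)\delta$.

A College that sees $j$ scores obtains $1-\bar\delta^{\,j}+\bar\delta^{\,j}(1-\gamma^{3-2j})^+$. The benchmark in part 1 is thus at most $\psi(\delta)+1-\gamma^{3-2k}$. Choose $\delta$ so that $(k-1)\delta<\varepsilon$ and $m\delta\le(1+\varepsilon)\psi(\delta)$. Part 1 then holds for $\gamma$ close enough to $1$.

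**Report All.** Fix an equilibrium. A record submitted with positive probability is admitted if it contains $A$. Measure a set of High types by its share of all High types, and a set of Low types by $c$ times its share of all Low types. The payoff is then admitted High weight minus admitted Low weight.

First we show that the single score $I$ is rejected. Suppose it is admitted with probability $u>0$. Among Category 1 students with this record, Low types outweigh High types. So a positive fraction of $(2,H)$ students must stop at $I$, which means that their value there is $u$.

Then High types whose first score is $I$ are admitted with probability $u$, and Low types whose first score is $I$ with probability at least $u$. The payoff from these students is at most $u\bar\delta(1-\gamma)<0$. The College would do better by rejecting them all, a contradiction. Hence $(1,H)$ students are admitted with probability $\delta$.

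Let $V$ be the admission probability of a $(2,H)$ student whose first score is $I$. We claim that $V\in\{0,1\}$. Suppose that $0<V<1$. Then no such student stops at once. Let $j\ge2$ be the least index at which $(2,H)$ students stop with positive probability at the record $I^j$, consisting of $j$ inconclusive scores. Let $u$ now be the admission probability of $I^j$, which is also their value there. Each of these students either obtains an $A$ or reaches $I^j$, so $V<1$ forces $u<1$.

The High weight reaching $I^j$ is $W_H=\bar\phi\,\bar\delta^{\,j}$. The Low weight reaching it is $W_L\le\gamma^{3-2j}W_H<W_H$. These Low types can secure $u$ by stopping. So records beginning with $I^j$ pay the College at most $u(W_H-W_L)$. Admitting all of them would pay $W_H-W_L$, a contradiction. This proves the claim.

The possible false negative rates are therefore as follows.

| | $(1,H)$ | $(2,H)$ |
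|---|---|---|
| **Max** | $1-\delta$ | $(1-\delta)^k$ |
| **All**, $V=0$ | $1-\delta$ | $1-\delta$ |
| **All**, $V=1$ | $1-\delta$ | $0$ |

If $V=1$, the gap is $1-\delta>1-\varepsilon$. If $V=0$, the payoff is at most $\delta\le(1+\varepsilon)M(c)/m$. This proves part 2.

In a sequential equilibrium the College admits the record $IA$ even if nobody submits it, because only a High type can produce it. Then $V\ge\delta>0$, so $V=1$. This proves part 3. ∎

## 6 Discussion

Under best-score reporting, retakes go to waste unless a student has both a real chance of failing and a real chance of passing. On the symmetric pass/fail test with two attempts, they help High and Low types equally often, and the College loses because Low types are more numerous. With finer scores, a selective College can place its cutoff where High types often pass and Low types rarely do. Retakes then mostly correct false negatives, but only for students who can afford them. An equitable outcome must forgo this gain. Theorems 3 and 4 show that the gain can be absent at every $p<1/2$ only if the test has no very convincing score.

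Theorems 3–6 compare Report Max with equitable outcomes. They do not say that it beats the inequitable equilibria of Report All. Theorem 7 covers those equilibria for one test, and its last part relies on a conclusive score. For $k\ge3$ our threshold is sharp uniformly in $\phi$, and we have not determined its exact value at each fixed $\phi$. We have also kept two ability types and costless, independent attempts. Within that model, whether a college gives up accuracy to obtain equity depends on the score scale of the exam as well as on the reporting policy.
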